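# Identification of significant covariates from several censored responses: a sharp threshold for Gaussian designs

Claude

*Autonomous unpublished manuscript*

Variable selection for a panel of assays with detection limits meets two difficulties: (i) the covariates may outnumber the observations, and (ii) most of the information may lie in contrasts between highly correlated responses that are only partly observed. We study the Tobit model with $m$ responses, an unknown positive definite error covariance, and $p$ Gaussian covariates whose covariance is known. Let $R_k^2$ be the fraction of the residual variance of covariate $k$ that the censored responses explain, and let $\lambda$ solve $\lambda-m\log(1+\lambda/m)=2\log p$. We give a polynomial-time procedure that recovers the $s$ active covariates exactly once $nR_k^2\ge(1+\varepsilon)\lambda$ for each of them. It requires $\log s=o(\log p)$, and $n/\log p$ must dominate a polynomial in $m$, $s$, the largest variance inflation factor and a kurtosis parameter. The condition number of the error covariance does not enter these requirements. For independent covariates, no procedure works uniformly below this threshold.

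Keywords and phrases: Detection limit, Exact support recovery, High-dimensional Tobit model, Multivariate response, Score test.

## 1. INTRODUCTION

The neutralizing activity of a serum is measured against several viral isolates, and each titer may fall below a detection limit. Chen et al. [1] selected B cell characteristics for one such titer with an adaptive LASSO Tobit procedure, under a partial orthogonality condition. They named the joint analysis of several titers as an important next step. They also expected Tobit modelling to increase power, but regarded a proof as very difficult. We ask how weak a covariate can be and still be identified by a joint analysis, and whether a feasible procedure reaches that limit.

There are three easy ways to handle a panel: (a) analyze each response separately, (b) keep only the subjects whose responses are all detected, or (c) substitute the limit and run a multivariate linear regression. Each can lose almost all of the information, as Section 3 shows. The joint likelihood keeps it, but involves orthant probabilities and a covariance matrix whose small eigenvalues matter most.

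For one censored response, penalized estimators were studied by Müller and van de Geer [2] and by Jacobson and Zou [3], who proved a strong oracle property. For several responses, Augugliaro, Sottile and Vinciotti [4] proposed a doubly penalized likelihood. Wu, Dimakis and Sanghavi [5] and Bhattacharyya et al. [6] estimate a censored normal law in polynomial time. They restrict the censoring, and their sample sizes are polynomial in the condition number. Jalal et al. [7] bound the total variation error of the maximum likelihood estimator in the nonsparse regression model. Selection thresholds without censoring are studied in [8, 9, 10]. We know of no published sharp threshold for several censored responses with unknown covariance.

We obtain that threshold for Gaussian designs with known covariance, under the sample size and kurtosis conditions of Section 2.1. The main difficulty is that the nuisance parameters can only be fitted with an error far larger than the signals being sought. We show that the efficient score can nevertheless be recovered from such a fit, with an error that is small relative to each signal, however weak. The argument combines concavity with a randomized thinning of the data, which makes small shifts of the latent response exactly simulable.

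Several ingredients are borrowed. Testing a covariate through its known conditional law comes from [11, 12], iterated screening from [13], and chi-square selection of groups from work such as [10]. The initial fit uses moment identities in the spirit of Amemiya [14] and Stein [15], Gaussian interpolation [16], and a rescaling scheme like that of Dunagan and Vempala [17].

Section 2 gives the model, the result and the procedure. Section 3 analyzes an example, and Section 4 is a discussion. The formal statements and all proofs are in the Appendices.

## 2. MODEL AND METHODS

We observe $n$ independent copies of $(x,Y)$, where

$$Y^*=\mu+Bx+e,\qquad Y=\max(Y^*,0)\in\mathbb R^m. \tag{1}$$

The maximum is taken coordinatewise, and $x\sim N(0,G)$ and $e\sim N(0,\Sigma)$ are independent. The $p\times p$ matrix $G\succ0$ is known and has unit diagonal. The parameters $\mu$, $B=(b_1,\dots,b_p)$ and $\Sigma\succ0$ are unknown. The target is $\mathcal S=\{k:b_k\ne0\}$, which has at most $s$ elements.

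### 2.1 Signal strength

Put $v_k=\operatorname{Var}(x_k\mid x_{-k})=1/(G^{-1})_{kk}$, and let $V=\max_k1/v_k$ be the largest variance inflation factor. The residual $u_k=\sqrt{v_k}\,(G^{-1}x)_k$ is standard normal and independent of $x_{-k}$. For $k\in\mathcal S$ define

$$M_k=E[u_k\mid x_{-k},Y],\qquad R_k^2=EM_k^2,\qquad L_k=EM_k^4/R_k^4 .$$

Thus $R_k^2$ is the largest squared correlation between $u_k$ and a function of $(x_{-k},Y)$, and $L_k$ is the kurtosis of the best such function. For $z>1$ let $\lambda(z)>0$ solve

$$\lambda-m\log(1+\lambda/m)=2\log z .$$

Then $\lambda(z)\asymp\log z+\sqrt{m\log z}$, and $\lambda(z)\sim2\log z$ when $m=o(\log z)$.

Theorem A.1 gives an absolute constant $C_0$ with the following property. If

$$n\ge(msLV/\varepsilon)^{C_0}\log p, \tag{2}$$

then, with probability at least $1-2\varepsilon$, the procedure below selects no inactive covariate and selects every active $k$ with

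$$L_k\le L,\qquad nR_k^2\ge(1+\varepsilon)\lambda(p/\varepsilon)+C_0\varepsilon^{-1}\lambda(s/\varepsilon). \tag{3}$$

The last term is negligible when $\log s=o(\log p)$. Theorem A.2 shows that the leading term cannot be reduced when $G=I$.

### 2.2 Score estimation

Let $\mathcal A$ be a set of covariates already selected. We build a test for each $k\notin\mathcal A$ in four steps. The tuning constants $\rho,N,\kappa$ are specified in Lemmas A.2 and A.3.

*Initial fit.* Discard the responses whose observed detection frequency is below $2\rho$, and let $J$ index the others. On a fresh batch, fit a normal law to $(x_{\mathcal A},Y^*_J)$ by the method of Section A.5. Rescale each retained response to have fitted variance one. Write $N(\hat\mu(x_{\mathcal A}),\hat\Sigma)$ for the fitted law of $Y_J^*$ given $x_{\mathcal A}$.

*Thinning.* Define

$$\psi(t)=(1+t_+^4)^{1/4}-1,\qquad a(y)=1-\exp\{-\psi(y/\rho-1)\}. \tag{4}$$

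Note that $a(y)=0$ for $y\le\rho$. For a new observation, put each $j\in J$ into a random set $T$ independently with probability $a(Y_j)$. Keep only $(x_{\mathcal A},T,Y_T)$, and write $U=J\setminus T$.

*Score.* Let $\bar\xi$ be the conditional mean of $(-\psi'(Y_j^*/\rho-1)/\rho)_{j\in U}$ given the thinned observation, under the fitted law. It is computed by Monte Carlo. Define $\hat g\in\mathbb R^m$, equal to zero outside $J$, by

$$\hat g_U=\bar\xi,\qquad \hat g_T=\hat\Sigma_T^{-1}\{Y_T-\hat\mu(x_{\mathcal A})_T-\hat\Sigma_{TU}\bar\xi\}. \tag{5}$$

*Test.* Form $\Lambda=\sum_{i=1}^N\hat g_i\hat g_i^{\mathsf T}$ from $N$ further observations, and let $\Lambda^+$ be its pseudoinverse. For a new observation put $g=(\Lambda^+)^{1/2}\hat g$ if $\hat g$ lies in the range of $\Lambda$ and this vector has norm at most one. Otherwise put $g=0$. On $n'$ test observations, stack the vectors $g$ into an $n'\times m$ matrix $\mathbf g$ and the residuals $u_k$ into a vector $\mathbf u_k$. The test statistic is

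$$Z_k=\mathbf u_k^{\mathsf T}Q\mathbf u_k-\operatorname{tr}Q,\qquad Q=\mathbf g(\mathbf g^{\mathsf T}\mathbf g+n'\kappa I)^{-1}\mathbf g^{\mathsf T}. \tag{6}$$

### 2.3 Implementation algorithm

The inputs are the data, $G$, $s$, $L$ and $\varepsilon$. Put $\alpha=c\varepsilon/s^2$ for a small absolute constant $c$.

1. Start from $\mathcal A=\emptyset$. On a small fresh batch compute (6), and add to $\mathcal A$ every $k$ with $Z_k>\lambda(p/\alpha)$. Repeat until nothing is added, using at most $s+1$ batches.
2. Compute (6) once more with all the remaining data. Return $\hat{\mathcal S}=\mathcal A\cup\{k\notin\mathcal A:Z_k>\lambda(p/\varepsilon)\}$.

The first step removes the strong covariates from the noise. The second uses almost the whole sample to find the weak ones.

## 3. ANALYSIS OF A TWO-ASSAY EXAMPLE

Let $G=I$, $m=2$ and $\mu=(1,0)^{\mathsf T}$. The errors have unit variances and correlation $1-\delta^2/2$, with $\delta$ small. The only nonzero column is $b_1=(t,0)^{\mathsf T}$, where $0<t\le\delta$.

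Let $F$ be $\min(Y_2,1)$ times the truncation of $Y_1-Y_2-1$ to $[-\delta,\delta]$. Then $|F|\le\delta$, and Gaussian integration by parts gives

$$E[u_1F]\ge t\,P(e_2>1,\ |tx_1+e_1-e_2|<\delta)\ge ct .$$

Hence $R_1^2\ge ct^2/\delta^2$. Without censoring the corresponding quantity is at most $b_1^{\mathsf T}\Sigma^{-1}b_1\le2t^2/\delta^2$. By the remark in Section A.2, $L_1$ is therefore bounded by an absolute constant. Under (2), our procedure finds the covariate with $n$ of order $\delta^2t^{-2}\log p$.

Either response alone explains a fraction at most $t^2$ of the variance of $u_1$. A linear combination of the substituted responses explains $O(t^2)$, because $\operatorname{Cov}(u_1,Y)=O(t)$ while $\operatorname{Cov}(Y)$ stays nonsingular as $\delta\to0$. Both approaches lose a factor of order $\delta^{-2}$.

Now append $m-2$ independent noise responses with mean zero. This leaves $R_1^2$ and $L_1$ unchanged, but complete-case analysis retains a fraction at most $2^{-(m-2)}$ of the subjects.

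## 4. DISCUSSION

For independent Gaussian covariates, and within the range (2), the unknown covariance and the requirement of polynomial time cost nothing to first order. Censoring affects the threshold only through $R_k^2$.

The result has four limitations.

- The exponent $C_0$ is large and has not been optimized. We make no numerical claims for samples as small as that of [1].
- The design covariance is assumed known.
- For correlated designs we prove that (3) is sufficient, but not that it is necessary.
- Condition (2) excludes signals carried by extremely rare detection patterns, since these make $L_k$ large. We do not know the threshold in that regime.

## APPENDICES

### A.1 Initial statements

The letters $c,C$ denote positive absolute constants. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and TV is total variation distance. Running times count real arithmetic operations, elementary functions and random draws. We use six published facts.

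**(F1)** Marginals of log-concave functions are log-concave [18].

**(F2)** Call a law *strongly log-concave* if its density relative to $N(0,I)$ is log-concave. Such a law is the image of $N(0,I)$ under a gradient map $F$ with $0\preceq\nabla F\preceq I$ [19]. By the Gaussian Poincaré and concentration inequalities, its covariance is at most $I$, and its centered linear functionals of unit norm are sub-Gaussian with variance proxy one.

**(F3)** Let $\zeta$ have independent centered coordinates with variance proxy one. Then $|\zeta^{\mathsf T}Q\zeta-E\zeta^{\mathsf T}Q\zeta|\le C(\|Q\|\sqrt w+\|Q\|_{\rm op}w)$ with probability at least $1-2e^{-w}$ [20].

**(F4)** Suppose $I\preceq\nabla^2f\preceq\kappa I$ and $\|\nabla f(0)\|\le\kappa$. Gradient descent followed by the Langevin algorithm samples the density proportional to $e^{-f}$ within TV distance $\eta$, in time polynomial in the dimension, $\kappa$ and $1/\eta$ [21].

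**(F5)** Consider a class of sets, or of subgraphs of functions. Suppose that membership of each point is decided by a bounded number of polynomial inequalities of degree at most $D$ in $q$ real parameters. Its VC dimension is then at most $Cq\log(2D)$ [22]. If the class has envelope $F$, then $E\sup|P_nf-Pf|\le C\|F\|_2\{q\log(2D)/n\}^{1/2}$ [23, Theorems 2.6.7 and 2.14.1].

**(F6)** The ellipsoid method minimizes a convex function over a convex body to accuracy $\eta$. The number of steps is polynomial in the dimension and in the logarithms of the outer-to-inner radius ratio and of the function's range divided by $\eta$ [24].

We also record some properties of thinning. The function $\psi$ is convex, with $0\le\psi'\le1$ and $\psi''\le3$. Also $\psi(t)\ge t-1$, and $\psi(t)\sim t^4/4$ as $t\downarrow0$. Let $\rho\le1$, and let $X$ be normal with coordinate variances in $[1/4,4]$. Then $1-a$ is log-concave, and

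$$0\le a'\le\rho^{-1},\qquad|a''|\le C\rho^{-2},\qquad E|a(X_j)-1\{X_j>0\}|\le C\rho. \tag{A.1}$$

Given $X$, the thinned set equals $T$ with probability $w_T(X)=\prod_{j\in T}a(X_j)\prod_{j\notin T}\{1-a(X_j)\}$. Put $\xi=\nabla\log w_T(X)$. This is a function of $(X_+,T)$, and $\xi_j=0$ unless $a(X_j)>0$. For $t\le1/2$,

$$E[\xi_j^4\mid X]\le C\rho^{-4},\qquad P\{0<a(X_j)<t\}\le Ct^{1/4}. \tag{A.2}$$

The first bound holds because $a'^4\{a^{-3}+(1-a)^{-3}\}\le C\rho^{-4}$.

### A.2 Assumptions

**(A1)** Model (1) holds with $G$ known, $p\ge2$ and $|\mathcal S|\le s$.

**(A2)** The numbers $\varepsilon\in(0,1/2)$ and $L\ge1$ satisfy (2).

*Remark.* Let $R_k^*$ be the value of $R_k$ without censoring. Then $M_k$ is a conditional expectation of a $N(0,R_k^{*2})$ variable, so $L_k\le3(R_k^*/R_k)^4$. In particular, $L_k$ is bounded whenever censoring retains a fixed fraction of the information. We write $K=2+\|B\|+\|\Sigma\|+\|\Sigma^{-1}\|$. This number affects only the running time and need not be known.

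### A.3 Preliminary lemmas

For $\mathcal A\subset\mathcal C$, let $D(\mathcal C\mid\mathcal A)$ be the expected TV distance between the laws of $Y$ given $x_{\mathcal C}$ and given $x_{\mathcal A}$.

For $k\in\mathcal S\setminus\mathcal C$, put $\beta=\sqrt{v_k}\,b_k=\operatorname{Cov}(Y^*,u_k)$. Then $Y^*$ is the sum of an affine function of $x_{\mathcal C}$, the term $\beta u_k$, and an independent nonsingular normal vector. By (F1), the law of $u_k$ given $(x_{\mathcal C},Y)$ is strongly log-concave. We write

$$M=E[u_k\mid x_{\mathcal C},Y],\qquad R^2=EM^2 .$$

Changing the mean of $u_k$ to $t$ shifts $Y^*$ by $t\beta$. Hence $M$ is the score of this shift at $t=0$, and $R^2$ is its Fisher information.

The first lemma shows that covariates which are weak one at a time are also weak together.

**Lemma A.1.** *Let $\mathcal A\subset\mathcal S$. Suppose that $E\{E[u_l\mid x_{\mathcal A},Y]^2\}\le\omega$ for all $l\in\mathcal S\setminus\mathcal A$. Then $D(\mathcal C\mid\mathcal A)\le C(s^3V\omega)^{1/2}$ for every $\mathcal C\supset\mathcal A$.*

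*Proof.* By convexity of TV it suffices to take $\mathcal C=\{1,\dots,p\}$. Let $\mathcal W=\mathcal S\setminus\mathcal A$. Write $x_{\mathcal W}-E[x_{\mathcal W}\mid x_{\mathcal A}]=\Gamma^{1/2}z$ with $z$ standard normal, so that $\|\Gamma\|_{\rm op}\le s$. The quantity to be bounded is the expected TV distance between the prior of $z$ and its posterior given $(x_{\mathcal A},Y)$. This posterior is strongly log-concave.

Let $h$ be the vector score for shifts of $Y^*$, based on $(x_{\mathcal A},Y)$. Then $E[u_l\mid x_{\mathcal A},Y]=\sqrt{v_l}\,b_l^{\mathsf T}h$, and the posterior mean of $z$ is $\bar z=\Gamma^{1/2}B_{\mathcal W}^{\mathsf T}h$. Thus $E\|\bar z\|^2\le s^2V\omega$. Let $\delta$ be $|\mathcal W|$ minus the trace of the posterior covariance. The variance decomposition gives $E\delta=E\|\bar z\|^2$.

Fix $(x_{\mathcal A},Y)$, and take the map $F$ of (F2). For standard normal $z$, the Poincaré inequality gives $|\mathcal W|-\delta\le E\|\nabla F\|^2\le E\operatorname{tr}\nabla F$. It follows that

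$$E\operatorname{tr}(I-\nabla F)\le\delta,\qquad E\|F(z)-z\|^2\le\|\bar z\|^2+E\|\nabla F-I\|^2\le\|\bar z\|^2+\delta .$$

By a change of variables, and since $\det\nabla F\ge1-\operatorname{tr}(I-\nabla F)$,

$$1-\mathrm{TV}=E\min\{1,\ e^{(\|z\|^2-\|F(z)\|^2)/2}\det\nabla F\}\ge1-\delta-\tfrac12E\big|\|F(z)\|^2-\|z\|^2\big| .$$

Hence $\mathrm{TV}\le\delta+(\|\bar z\|^2+\delta)/2+\{s(\|\bar z\|^2+\delta)\}^{1/2}$. Take expectations, and use $\mathrm{TV}\le1$. □

The next lemma is the central one. Its error is proportional to $R$, although its sample size does not depend on $R$.

**Lemma A.2.** *Let $|\mathcal A|\le s$, $\gamma\in(0,1/2)$ and $L\ge1$. Put $\rho=c\gamma^6/(mL)$, $r=c\rho^2$ and $\nu=r^2/2$. Call $(k,\mathcal C)$ admissible if $k\in\mathcal S\setminus\mathcal C$, $\mathcal A\subset\mathcal C$, $EM^4\le LR^4$ and $D(\mathcal C\mid\mathcal A)\le\nu$.*

*With $(s/\nu)^C$ training observations, the following holds with probability at least $1-\gamma$. The score (5) is computed in time polynomial in $s/\nu$ and $\log(KV)$, and every admissible pair satisfies*

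$$P(|\beta^{\mathsf T}\hat g-M|>\gamma R)\le\gamma .$$

*The last probability is over a new observation and the randomization. The vector $\beta$ is expressed in the rescaled units.*

*Proof.* With the required probability, each retained response has detection probability at least $\rho$, and each discarded response has detection probability at most $3\rho$.

Apply Proposition A.1 with accuracy $\varepsilon'=c\nu/s$ to the vector $(x_{\mathcal A}+\mathbf 1/\varepsilon',\,Y_J^*)$, where $\mathbf 1$ is a vector of ones. The shifted covariates are negative with probability at most $s\varepsilon'^2$. The true and fitted laws of $(x_{\mathcal A},Y_J)$ are therefore within $\nu/2$ in TV. The smallest eigenvalue of the relevant correlation matrix is at least $(KsV)^{-C}$. After rescaling, the retained latent responses have true variances in $[1/4,4]$.

Let $P_0$ be the law of $(x_{\mathcal C},Y_J)$. Let $\hat P_0$ combine the true law of $x_{\mathcal C}$ with the fitted conditional law of $Y_J$. Then $\mathrm{TV}(P_0,\hat P_0)\le2\nu=r^2$.

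*Step 1: thinning preserves the score.* Let $O=(x_{\mathcal C},Y)$, $\tilde O=(x_{\mathcal C},T,Y_T)$ and $\tilde M=E[M\mid\tilde O]$. Filling the coordinates outside $T$ with zeros gives a function $O'$ of $\tilde O$. By (A.1), $P(O'\ne O)\le\delta:=Cm\rho$.

Let $f(O)$ be $M/R$ truncated to $[-h,h]$. Since $\tilde M$ is the best approximation to $M$ by a function of $\tilde O$,

$$\|M-\tilde M\|_2/R\le\|M/R-f(O')\|_2\le\sqrt L/h+2h\sqrt\delta .$$

Choose $h=(L/\delta)^{1/4}$. By Chebyshev's inequality and the choice of $\rho$, we get $P(|M-\tilde M|>\gamma R/3)\le\gamma/3$.

*Step 2: small shifts can be simulated.* Integration by parts gives $E[u_kY_j]=\beta_jP(Y_j>0)$. Also $\operatorname{Var}Y_j\le4$ for $j\in J$. Hence $|\beta_j|\le2R/\rho$ on $J$. Put $t=r/R$, so that $t|\beta_j|\le\rho$.

Let $Q_v$ and $\hat Q_v$ be the true and fitted laws of $\tilde O$ when $Y^*$ is shifted by $v\beta$. Write $q_v,\hat q_v$ for their densities. For $|v|\le t$, thinning $Y^*+v\beta$ is the same as thinning $Y+v\beta$, because a censored coordinate is at most $\rho$ in both vectors and is dropped from both. So a single Markov kernel sends $P_0$ to $Q_v$ and $\hat P_0$ to $\hat Q_v$. Therefore

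$$\mathrm{TV}(Q_v,\hat Q_v)\le r^2\qquad(|v|\le t). \tag{A.3}$$

The same kernel sends the unthinned law at shift $h$ to $Q_{v+h}$. The Fisher information of $(Q_v)$ is thus at most $R^2$ throughout $[-t,t]$. Integrating the derivative of $\sqrt{q_v}$ gives

$$\mathrm{TV}(Q_{\pm t},Q_0)\le r/2,\qquad 1-\int\sqrt{q_tq_{-t}}\le r^2/2. \tag{A.4}$$

*Step 3: concavity transfers the derivative.* Let $\ell(v)=\log q_v(\tilde O)$ and $\hat\ell(v)=\log\hat q_v(\tilde O)$. Up to a factor free of $v$, each likelihood is a normal density of $Y_T$ times the conditional expectation of $\prod_{j\in U}\{1-a(Y_j^*)\}$. By (F1), both $\ell(v)$ and $\hat\ell(v)+v^2\beta_T^{\mathsf T}\hat\Sigma_T^{-1}\beta_T/2$ are concave. Moreover $\ell'(0)=\tilde M$. Differentiating the two factors gives

$$\hat\ell'(0)=\beta_T^{\mathsf T}\hat\Sigma_T^{-1}\{Y_T-\hat\mu(x_{\mathcal A})_T\}+(\beta_U-\hat\Sigma_{UT}\hat\Sigma_T^{-1}\beta_T)^{\mathsf T}\bar\xi. \tag{A.5}$$

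This is $\beta^{\mathsf T}\hat g$ when $\bar\xi$ is computed exactly.

Put $h=r^{3/2}$ and $H=2\ell(0)-\ell(t)-\ell(-t)\ge0$. The second part of (A.4) says that $E(1-e^{-H/2})\le r^2/2$. Hence $Q_0(H>h)\le2r^2/h$. By (A.3), $Q_v(|\hat\ell(v)-\ell(v)|>h)\le4r^2/h$.

Now use the first part of (A.4). Outside an event of $Q_0$-probability at most $15\sqrt r$, we have $H\le h$, and $|\hat\ell-\ell|\le h$ at the three points $0,\pm t$. The derivative of a concave function lies between its two one-sided difference quotients. Therefore

$$|\hat\ell'(0)-\tilde M|\le3h/t=3\sqrt r\,R,\qquad\beta_T^{\mathsf T}\hat\Sigma_T^{-1}\beta_T\le5h/t^2=5R^2/\sqrt r. \tag{A.6}$$

*Step 4: Monte Carlo error.* On the event (A.6), each coefficient of $\bar\xi$ in (A.5) is at most $(2/\rho+5r^{-1/4})R$ in absolute value. The variables being averaged are bounded by $1/\rho$.

Write the fitted conditional law of $Y_U^*$ given $(x_{\mathcal A},Y_T^*)$ as an affine image of a standard normal vector $z$. The posterior potential of $z$ is $\|z\|^2/2+\sum_{j\in U}\psi(Y_j^*/\rho-1)$. It satisfies (F4) with parameter $Cm/\rho^2$. Polynomially many draws therefore make the error in (A.5) at most $\gamma R/3$, except with probability $\gamma/3$. Since $15\sqrt r\le\gamma/3$, the three errors add up as claimed. □

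**Lemma A.3.** *Let $\alpha\in(0,1/2)$, $N=\lceil2mL/\alpha^5\rceil$, $\gamma=\alpha^3/N$, $\kappa=\alpha^2/N$ and $n'\ge N/\alpha^4$. Build the score as in Lemma A.2.*

*(a) If $k\notin\mathcal S\cup\mathcal A$, then $P\{Z_k>\lambda(z)\}\le1/z$.*

*(b) If $(k,\mathcal C)$ is admissible and $\theta\in(0,1)$, then with probability at least $1-C\alpha$,*

$$Z_k\ge(1-\theta-C\alpha)\,n'R^2-C\theta^{-1}\lambda(1/\alpha).$$

*Proof.* (a) The vector $\mathbf u_k$ is standard normal and independent of $Q$. The matrix $Q$ has rank at most $m$ and eigenvalues in $[0,1]$. So $Ee^{tZ_k}\le e^{-mt}(1-2t)^{-m/2}$ for $0<t<1/2$. Apply Markov's inequality with $t=\lambda/\{2(m+\lambda)\}$.

(b) Put $w=\Lambda^{1/2}\beta$. By Lemma A.2 and Markov's inequality, with probability at least $1-C\alpha$,

$$\|w\|^2=\sum_{i\le N}(\beta^{\mathsf T}\hat g_i)^2\le4NR^2/\alpha .$$

A new score that gets trimmed has leverage at least $1/2$ among the $N+1$ scores. The leverages are exchangeable and sum to at most $m$. Hence, with probability at least $1-\alpha$, the conditional probability of trimming is at most $2m/(N\alpha)$.

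For an untrimmed score, $w^{\mathsf T}g=\beta^{\mathsf T}\hat g$ and $|w^{\mathsf T}g|\le\|w\|$. Split the expectation according to whether trimming occurs and whether the exceptional event of Lemma A.2 occurs. This gives

$$E(M-w^{\mathsf T}g)^2\le R^2\{(2mL/N\alpha)^{1/2}+\gamma^2+2\sqrt{L\gamma}+8N\gamma/\alpha\}\le C\alpha^2R^2 .$$

Let $\mathbf M$ collect the values of $M$ on the test sample. The ridge regression identity yields

$$\mathbf M^{\mathsf T}Q\mathbf M\ge\|\mathbf M\|^2-\|\mathbf M-\mathbf gw\|^2-n'\kappa\|w\|^2 .$$

By the Chebyshev and Markov inequalities, the right side is at least $(1-C\alpha)n'R^2$ with probability at least $1-C\alpha$.

Condition on the test values of $(x_{\mathcal C},Y)$ and on all the randomization. Then $\zeta=\mathbf u_k-\mathbf M$ has independent centered coordinates with variance proxy one. Write their variances as $1-\delta_i$, so that $\delta_i\ge0$ and, unconditionally, $E\delta_i=R^2$. Since $Q_{ii}\le1/(n'\kappa)$, with probability at least $1-\alpha$,

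$$\sum_iQ_{ii}\delta_i\le R^2/(\kappa\alpha)\le\alpha n'R^2 .$$

By (F3), with probability at least $1-2\alpha$,

$$\zeta^{\mathsf T}Q\zeta-\operatorname{tr}Q\ge-\sum_iQ_{ii}\delta_i-C\lambda(1/\alpha).$$

Finally, $\|Q\mathbf M\|^2\le\mathbf M^{\mathsf T}Q\mathbf M$. The sub-Gaussian tail bound thus gives $2\mathbf M^{\mathsf T}Q\zeta\ge-\theta\,\mathbf M^{\mathsf T}Q\mathbf M-2\theta^{-1}\log(1/\alpha)$ with probability at least $1-\alpha$. Add the three terms of $Z_k$. □

### A.4 Statistical properties of the proposed procedure

**Theorem A.1** (Selection at the threshold). *There is an absolute constant $C_0$ such that, under (A1) and (A2), the following holds with probability at least $1-2\varepsilon$. The procedure of Section 2.3 stops after a number of operations polynomial in $n$, $p$ and $\log K$. Its output satisfies $\hat{\mathcal S}\subset\mathcal S$, and contains every $k\in\mathcal S$ that satisfies (3).*

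*In particular, suppose that $p\to\infty$, $\log s=o(\log p)$, $\max_{k\in\mathcal S}L_k\le L$ and $n/\{(msLV)^{C_0}\log p\}\to\infty$. If*

$$\liminf\ \min_{k\in\mathcal S}\ nR_k^2/\lambda(p)>1,$$

*then $P(\hat{\mathcal S}=\mathcal S)\to1$, provided the input $\varepsilon$ tends to zero slowly enough.*

**Theorem A.2** (Sharpness). *Let $G=I$, let $n,p\to\infty$, and fix $\varepsilon\in(0,1)$.*

*(a) Fix any $m$, $\mu$, $\Sigma\succ0$ and $b\ne0$, together with $s-1$ active columns at known positions. Let the last active column be $tb$, at an unknown position $k$, with $t\to0$. Then $L_k$ stays bounded. If $nR_k^2\le(1-\varepsilon)2\log p$, the probability of exact recovery, averaged over $k$, tends to zero for every estimator.*

*(b) Let $m\to\infty$ and $\lambda(p)/n\to0$. For every estimator there are models with $s=1$, $L_k\le4$ and $nR_k^2\ge(1-\varepsilon)\lambda(p)$ along which the probability of exact recovery tends to zero.*

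Part (a) applies at every fixed level of censoring, and there $\lambda(p)\sim2\log p$. Part (b) is a minimax statement, proved with lightly censored models.

*Proof of Theorem A.1.* Recall that $\alpha=c\varepsilon/s^2$. Tune the last test as in Lemma A.3 with the given $L$, and let $\nu$ be the resulting tolerance in Lemma A.2. Put $\omega=c\nu^2/(s^3V)$.

Tune the screening tests with $3/\omega^2$ in place of $L$. Give each of them at least $C\lambda(p/\alpha)/\omega$ test observations, and at least the number that Lemma A.3 requires. All the screening and training batches together have size at most $(msLV/\varepsilon)^C\log p$. For large $C_0$, the last test therefore has $n'\ge(1-\alpha)n$.

Consider one screening stage, with $\mathcal A\subset\mathcal S$. By Lemma A.3(a), it adds an inactive covariate with probability at most $\alpha$. Suppose that $l\in\mathcal S\setminus\mathcal A$ has $E\{E[u_l\mid x_{\mathcal A},Y]^2\}\ge\omega$. The fourth moment of this conditional mean is at most $3$, so $(l,\mathcal A)$ is admissible. Lemma A.3(b) with $\theta=1/4$ shows that $l$ is added with probability at least $1-C\alpha$.

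Outside an event of probability $Cs^2\alpha$, screening therefore stops within $s+1$ stages, at a set $\mathcal A\subset\mathcal S$ that satisfies the hypothesis of Lemma A.1. That lemma gives $D(\mathcal C\mid\mathcal A)\le\nu$ for every $\mathcal C\supset\mathcal A$.

Let $k\notin\mathcal A$ be active and satisfy (3). The pair $(k,\{1,\dots,p\}\setminus\{k\})$ is admissible for the last test, with $R=R_k$. Apply Lemma A.3(b) with $\theta=\varepsilon/4$, and note that $\lambda(1/\alpha)\le C\lambda(s/\varepsilon)$. We obtain $Z_k>\lambda(p/\varepsilon)$ with probability at least $1-C\alpha$.

The last test selects some inactive covariate with probability at most $\varepsilon$. The total failure probability is at most $\varepsilon+Cs^2\alpha\le2\varepsilon$. The running time follows from Lemma A.2 and (6).

For the last assertion, let $\varepsilon\to0$ so slowly that (2) holds, $\lambda(p/\varepsilon)\sim\lambda(p)$, and $\varepsilon^{-1}\lambda(s/\varepsilon)=o(\lambda(p))$. □

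*Proof of Theorem A.2.* Let $P_k$ be the law of the sample when the unknown column is at position $k$. Let $P_0$ be the law when that column is absent, and put $\mathcal L_k=dP_k/dP_0$. With $p'$ possible positions, the average success probability of any estimator is at most

$$P_k(\mathcal L_k>z)+z/p'\qquad\text{for every }z>0 .$$

It suffices to show that $\log\mathcal L_k\le(1-\varepsilon')\log p$ with $P_k$-probability tending to one, for some fixed $\varepsilon'>0$.

(a) Put $\eta=b^{\mathsf T}\Sigma^{-1}e$, $h=E_0[\eta\mid x,Y]$ and $\mathcal I=E_0h^2$. We have $\mathcal I>0$, because $h=\eta$ when all responses are detected. Under $P_0$, $h$ is independent of $x_k$. The likelihood ratio of one observation is

$$l=E_0[\exp\{tx_k\eta-t^2x_k^2\operatorname{Var}(\eta)/2\}\mid x,Y]=1+tx_kh+O(t^2),$$

where the remainder is measured in $L^4(P_0)$. Hence $E_k\log l=t^2\mathcal I/2+O(t^3)$. Also $E_k(\log l)^2\le E_0(l-1)^2=O(t^2)$.

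Next,

$$R_k\ge E_k[x_kh]/(E_kh^2)^{1/2}=|t|\sqrt{\mathcal I}\,\{1+o(1)\},$$

after changing the sign of $h$ if $t<0$. Since $R_k^{*2}\le t^2b^{\mathsf T}\Sigma^{-1}b$, the remark in Section A.2 bounds $L_k$. The mean of $\log\mathcal L_k$ is at most $\{1-\varepsilon+o(1)\}\log p$, and its variance is $O(\log p)$. Chebyshev's inequality finishes this part.

(b) Take $\Sigma=I$ and $\mu=\mu_0\mathbf 1$. Give the active column the prior $b\sim N(0,\theta I/(nm))$, where $\theta=(1-\varepsilon/2)\lambda(p)$. Then $n\|b\|^2/\theta\to1$ in probability.

As $\mu_0\to\infty$ with everything else fixed, $R_k^2\to\|b\|^2/(1+\|b\|^2)$ and $L_k\to3$. Choose $\mu_0$ so large that the model lies in the stated class with prior probability tending to one.

Reveal the uncensored responses to the estimator, and integrate out $b$. Put $\tau=\theta\sum_ix_{ik}^2/(nm)$. Under $P_k$, conditionally on the design,

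$$\log\mathcal L_k\overset{d}{=}\tfrac12\tau\chi^2_m-\tfrac m2\log(1+\tau).$$

With probability tending to one, $m\tau\le(1-\varepsilon/3)\lambda(p)$. The function $y\mapsto y-m\log(1+y/m)$ is increasing and convex, and vanishes at zero. The conditional mean of $\log\mathcal L_k$ is therefore at most $(1-\varepsilon/3)\log p$. Its conditional standard deviation is $O(\lambda(p)/\sqrt m)=o(\log p)$. □

### A.5 Consistency of the initial estimator

It remains to supply the initial fit used in Lemma A.2. Notation in this section is local.

**Proposition A.1.** *Let $\varepsilon\in(0,1/2)$ and $X\sim N(\mu,\Omega)$ in $\mathbb R^d$, with $P(X_j>0)\ge\varepsilon$ for all $j$. Suppose that the correlation matrix has smallest eigenvalue at least $1/K_0$. From $(d/\varepsilon)^C$ copies of $X_+$ one can compute $\hat\mu$ and $\hat\Omega\succ0$ such that, with probability at least $1-\varepsilon$,*

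$$\mathrm{TV}(X_+,\hat X_+)\le\varepsilon\quad\text{for }\hat X\sim N(\hat\mu,\hat\Omega),\qquad|\hat\Omega_{jj}/\Omega_{jj}-1|\le\varepsilon .$$

*On this event the running time is polynomial in $d/\varepsilon$ and $\log K_0$.*

We first give a sufficient condition for closeness in TV. Write $S(X)=\{j:X_j>0\}$. For two normal laws, indexed by $(0)$ and $(1)$, put $\dot\mu=\mu^{(1)}-\mu^{(0)}$ and $\dot\Omega=\Omega^{(1)}-\Omega^{(0)}$. Define

$$\Delta(T)^2=\|(\Omega^{(0)}_T)^{-1/2}\dot\mu_T\|^2+\|(\Omega^{(0)}_T)^{-1/2}\dot\Omega_T(\Omega^{(0)}_T)^{-1/2}\|^2 .$$

The two terms are squared norms of a linear and a bilinear form restricted to $\mathbb R^T$. Hence $\Delta(T)$ increases with $T$.

**Lemma A.4.** *Let both covariances be positive definite, with $\Omega^{(0)}_{jj}=1$. Suppose that $|\dot\mu_j|\le\omega$ and $|\dot\Omega_{jj}|\le\omega$ for all $j$. Suppose that the two values of $P(X_j>0,X_k>0)$ differ by at most $\omega$ for all $j\neq k$, and that $P\{\Delta(S(X^{(0)}))>\omega\}\le\omega$. Then $\mathrm{TV}(X^{(0)}_+,X^{(1)}_+)\le Cd^3\omega^{1/18}$.*

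*Proof.* We may assume that $d^2\omega^{1/3}$ is small. Interpolate the parameters linearly to obtain $X^{(t)}$ for $0\le t\le1$. For smooth $f$,

$$\partial_tEf(X^{(t)})=\sum_j\dot\mu_jE\partial_jf+\tfrac12\sum_{j,k}\dot\Omega_{jk}E\partial_j\partial_kf .$$

Apply this identity to $f(x)=a(x_j)a(x_k)$ with $j\ne k$, and use (A.1). For any $\rho\le1$,

$$|\dot\Omega_{jk}|\int_0^1E[a'(X_j^{(t)})a'(X_k^{(t)})]\,dt\le C(\rho+\omega/\rho^2). \tag{A.7}$$

Call $T$ *good* if $\Delta(T)\le\omega$, and *bad* otherwise. The function $f=\sum_{T\text{ bad}}w_T$ is multilinear in the $a(x_j)$ and takes values in $[0,1]$. So $|\partial_jf|\le a'(x_j)$, $|\partial_j^2f|\le|a''(x_j)|$ and $|\partial_j\partial_kf|\le2a'(x_j)a'(x_k)$. Apply the identity again, together with (A.1) and (A.7) at $\rho=\omega^{1/3}$. For all $t$,

$$P\{S(X^{(t)})\text{ is bad}\}\le\omega_1:=Cd^2\omega^{1/3}. \tag{A.8}$$

Now thin with $\rho=\omega_1^{1/6}$, and suppress the index $t$. The density of $(T,X_T)$ is

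$$q_t(T,y)=\phi_T(y)\prod_{j\in T}a(y_j)\;E\Big[\prod_{j\notin T}\{1-a(X_j)\}\,\Big|\,X_T=y\Big],$$

where $\phi_T$ is the density of $X_T$. For good $T$ and $j\notin T$, set

$$z=\Omega_T^{-1/2}(y-\mu_T),\quad h=\Omega_T^{-1/2}\dot\mu_T,\quad\Xi=\Omega_T^{-1/2}\dot\Omega_T\Omega_T^{-1/2},$$
$$f_j=\Omega_T^{-1/2}\Omega_{Tj},\qquad l_j=\Omega_T^{-1/2}\dot\Omega_{Tj}.$$

Then $\|h\|,\|\Xi\|\le2\omega$ and $\|f_j\|\le2$. Also $\|l_j\|\le C\iota_j$, where $\iota_j=\omega+1\{T\cup\{j\}\text{ is bad}\}$. Indeed, the bound $C\omega$ follows from the definition when $T\cup\{j\}$ is good. The bound $C$ always holds, because $\Omega_T^{(0)}$ and $\Omega_T^{(1)}$ are comparable.

Let $\theta$ and $\Theta$ be the conditional mean and covariance of the coordinates outside $T$. Differentiation in $t$ gives

$$\partial_t\log\phi_T=h^{\mathsf T}z+\tfrac12(z^{\mathsf T}\Xi z-\operatorname{tr}\Xi),$$
$$\dot\theta_j=\dot\mu_j+l_j^{\mathsf T}z-f_j^{\mathsf T}\Xi z-f_j^{\mathsf T}h,$$
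$$\dot\Theta_{jk}=\dot\Omega_{jk}-l_j^{\mathsf T}f_k-f_j^{\mathsf T}l_k+f_j^{\mathsf T}\Xi f_k .$$

Thus $|\dot\theta_j|\le C\iota_j(1+\|z\|)$ and $|\dot\Theta_{jk}-\dot\Omega_{jk}|\le C(\iota_j+\iota_k)$. Moreover $\|z\|^2$ is at most the squared Mahalanobis norm of $X$, which is $\chi^2_d$.

Apply the interpolation identity to the conditional expectation in $q_t$. A term containing a derivative of $w_T$ in a coordinate $j\notin T$ vanishes unless $T\cup\{j\}\subset S(X)$. In such a term, $\iota_j\le\omega+1\{S(X)\text{ is bad}\}$.

The sums of $|\partial_jw_T|$ and $|\partial_j^2w_T|$ over $T\not\ni j$ are $a'(X_j)$ and $|a''(X_j)|$. The sum of $|\partial_j\partial_kw_T|$ over $T\not\ni j,k$ is $a'(X_j)a'(X_k)$. By (A.8) and the Cauchy–Schwarz inequality,

$$\sum_{T\text{ good}}\int|\partial_tq_t|\,dy\le Cd^2\rho^{-2}\sqrt{\omega_1}+\sum_{j\ne k}|\dot\Omega_{jk}|\,E[a'(X_j)a'(X_k)] .$$

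Integrate over $t$ and use (A.7). At $t=0$ the bad sets have probability at most $\omega$. At each endpoint, thinning changes $X_+$ with probability at most $Cd\rho$. The TV distance is therefore at most $Cd^2(\rho+\sqrt{\omega_1}/\rho^2)\le Cd^3\omega^{1/18}$. □

*Proof of Proposition A.1.* Put $\omega=(c\varepsilon/d^3)^{18}$, $\delta=\omega/4$, $\rho=c\omega/d$ and $\tau=1/\{8(d+1)\}$. Let $\eta$ be a small accuracy parameter. We write $y\prec\eta$ if $y\le C(d/\varepsilon)^C\eta^c$, with constants that are the same in every round below. At the end we take $\eta=(\varepsilon/d)^{C'}$ for a large absolute constant $C'$.

We use three independent batches, each of size $(d/\eta)^C$. Each of the three sampling events below fails with probability at most $\eta$.

*Step 1: marginal and pairwise estimates.* The quantiles of $X_j$ with upper tail probabilities $\varepsilon/2$ and $\varepsilon/4$ are positive, and hence observable. Their empirical versions give estimates $\tilde\mu_j,\tilde\sigma_j$ of the mean and standard deviation, with errors at most $\eta^5\sqrt{\Omega_{jj}}$. Rescale so that $\tilde\sigma_j=1$. Put

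$$\varphi_j=\min\{(X_j-(\tilde\mu_j-1/\eta)_+)_+,\ 2/\eta\},$$

which is a function of $(X_j)_+$. Let $\pi_{jk}=P(X_j>0,X_k>0)$.

For $j\neq k$, consider the bivariate normal law with means $\tilde\mu_j,\tilde\mu_k$, unit variances and correlation $r$. Let $I_{jk}$ be the set of $r$ for which its expectations of $1\{X_j>0,X_k>0\}$ and of $\varphi_j\varphi_k$ are both within $\eta$ of the second batch's averages. Both expectations are nondecreasing in $r$, so $I_{jk}$ is an interval. It is found by bisection and quadrature; numerical errors that enlarge the tolerance to $2\eta$ are harmless.

The interval contains the true correlation $r_{jk}$. On $I_{jk}$, the derivative of the second expectation is the probability that both $\varphi_j$ and $\varphi_k$ are in their linear ranges. This is at least $\pi_{jk}-C\eta$. Consequently

$$|r-r_{jk}|\,\pi_{jk}\le C\eta\qquad(r\in I_{jk}). \tag{A.9}$$

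Fix a symmetric matrix $\tilde\Omega$ with unit diagonal and $\tilde\Omega_{jk}\in I_{jk}$.

*Step 2: moment identities.* Add a coordinate $0$, and put $\bar X=(1,X-\tilde\mu)$. For any parameters $(\mu',\Omega')$, write $\bar\mu'=(1,\mu'-\tilde\mu)$ and $\bar\Omega'=\operatorname{diag}(0,\Omega')$. Let $\Psi=E\bar X\bar X^{\mathsf T}=\bar\mu\bar\mu^{\mathsf T}+\bar\Omega$.

Thin the third batch, set $\xi_0=0$, and put $W=\bar X-\bar\mu-\bar\Omega\xi$. Gaussian integration by parts against $w_T(X)$ and against $w_T(X)X_j$ gives

$$E[W\mid T]=0,\qquad E[\bar XW^{\mathsf T}\mid T]=\bar\Omega. \tag{A.10}$$

We maintain a matrix $A\succ0$ with $\operatorname{tr}(A\Psi)\le1$, starting from $A=I/(3d)$. Put $\bar T=\{0\}\cup T$, and define $\Pi=\Pi_T$ by

$$\Pi v=\{(A^{-1})_{\bar T}\}^{-1/2}v_{\bar T}.$$

Then $\|\Pi_Tv\|^2$ is the minimum of $v'^{\mathsf T}Av'$ over all $v'$ that agree with $v$ on $\bar T$. It increases with $T$ and is at most $v^{\mathsf T}Av$. In particular,

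$$\|\Pi\bar X\|\le\zeta:=\{1+(X-\mu)^{\mathsf T}\Omega^{-1}(X-\mu)\}^{1/2}.$$

Call $\mu'$ *feasible* if $\|\mu'-\tilde\mu\|_\infty\le\eta$ and $\bar\mu'^{\mathsf T}A\bar\mu'\le2$. Call $\Omega'\succ0$ *feasible* if

$$|\Omega'_{jj}-1|\le\eta,\qquad\operatorname{dist}(\Omega'_{jk},I_{jk})\le\eta,\qquad\operatorname{tr}(A\bar\Omega')\le2 .$$

Both feasible sets are convex and contain the true parameter. For feasible $\Omega'$, every column of $\Pi\bar\Omega'$ has norm at most $2$.

*Step 3: one round of estimation.* Let $D_T$ be the coordinate projection onto $T$. Solve the following three least squares problems in order. Each is solved over the feasible set, to accuracy $\eta$ in the average loss $\|U_i-F_i\|^2$.

| Response | Fitted value | Solution |
|---|---|---|
| $U_1=\Pi\bar X\,\{D_T(\bar X-\bar{\tilde\Omega}\xi)\}^{\mathsf T}$ | $F_1(\Omega')=\Pi\bar\Omega'D_T$ | $\Omega^\dagger$ |
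| $U_2=\Pi(\bar X-\bar\Omega^\dagger\xi)$ | $F_2(\mu')=\Pi\bar\mu'$ | $\hat\mu$ |
| $U_3=\Pi\bar X\,\{U_2-F_2(\hat\mu)\}^{\mathsf T}$ | $F_3(\Omega')=\Pi\bar\Omega'\Pi^{\mathsf T}$ | $\hat\Omega$ |

All three responses are observable. Their ideal versions are

$$U_1^*=\Pi\bar X(D_TW)^{\mathsf T},\qquad U_2^*=\Pi(\bar X-\bar\Omega\xi),\qquad U_3^*=\Pi\bar X(\Pi W)^{\mathsf T}.$$

By (A.10), $E[U_i^*\mid T]$ equals $F_i$ at the true parameter. Define also

$$\mathcal E(T)=\|F_2(\hat\mu)-F_2(\mu)\|^2+\|F_3(\hat\Omega)-F_3(\Omega)\|^2 .$$

For a fixed observation, the three losses and $\mathcal E$ are rational functions of degree $O(d)$ in $O(d^2)$ parameters. These parameters are the entries of $A^{-1}$ and of the candidate estimates. Over all $A$ with $\operatorname{tr}(A\Psi)\le1$ and all feasible candidates, (A.2) provides an envelope with $L^2$ norm at most $(d/\varepsilon)^C$. The event $\{\Delta(T)>\omega\}$, comparing the truth with a candidate, is a quadratic inequality in the candidate.

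By (F5), all the corresponding sample means are simultaneously within $\eta$ of their expectations. We work on this event, so the same batch can be used in every round. Expectations below refer to a new observation, with the estimates held fixed.

Write $\hat F_i$ for the fitted value at the solution and $F_i^\circ$ for its value at the truth. The population excess loss is at most $3\eta$. Expanding the square gives

$$\tfrac12E\|\hat F_i-F_i^\circ\|^2\le3\eta+2E\|U_i-U_i^*\|^2. \tag{A.11}$$

For the first problem, $\|U_1-U_1^*\|\le\zeta\|D_T\{\bar\mu+(\bar\Omega-\bar{\tilde\Omega})\xi\}\|$. The entry $\Omega_{jk}-\tilde\Omega_{jk}$ contributes only when $X_j>0$ and $X_k>0$. By (A.2), (A.9) and the Cauchy–Schwarz inequality, $E\|U_1-U_1^*\|^2\prec\eta$. Thus $g(T)=\|\hat F_1-F_1^\circ\|$ satisfies $Eg(T)^2\prec\eta$. It also satisfies $g\le4\sqrt d$.

For the second problem, monotonicity of $\|\Pi_Tv\|$ gives

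$$\|U_2-U_2^*\|\le\sum_k|\xi_k|\,g(T\cup\{k\}).$$

Given $X$, the index $k$ enters $T$ independently with probability $a(X_k)$. Splitting at $a(X_k)=t\le1/2$ and using (A.2),

$$E[1\{a(X_k)>0\}\,g(T\cup\{k\})^2]\le t^{-1}Eg(T)^2+Cdt^{1/4}.$$

Optimize over $t$, and apply (A.2) and the Cauchy–Schwarz inequality again. This gives $E[\zeta^2\|U_2-U_2^*\|^2]\prec\eta$. By (A.11), $E\|\hat F_2-F_2^\circ\|^2\prec\eta$.

For the third problem, $\|U_3-U_3^*\|\le\zeta(\|U_2-U_2^*\|+\|\hat F_2-F_2^\circ\|)$, and the last norm is at most $3$. So $E\|U_3-U_3^*\|^2\prec\eta$. One more use of (A.11) shows that both $E\mathcal E$ and its sample mean $P_n\mathcal E$ are $\prec\eta$.

*Step 4: rescaling.* Put $H_T=\Pi\Psi\Pi^{\mathsf T}$ and $\hat H_T=\hat F_2\hat F_2^{\mathsf T}+\hat F_3$. Then $\|\hat H_T-H_T\|\le3\sqrt{\mathcal E(T)}$. Stop if $\lambda_{\min}(\hat H_T)<\tau$ for at most a fraction $\delta$ of the batch.

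Otherwise, for each such observation choose a unit vector $v$ with $v^{\mathsf T}\hat H_Tv<\tau$. Let $\Gamma$ be the average of $\Pi^{\mathsf T}vv^{\mathsf T}\Pi$ over these observations. Then

$$\operatorname{tr}(A^{-1}\Gamma)=1,\qquad\operatorname{tr}(\Gamma\Psi)\le\tau+3(P_n\mathcal E)^{1/2}/\delta\le2\tau .$$

Replace $A$ by $(A+\Gamma)/(1+2\tau)$ and return to Step 3. The bound $\operatorname{tr}(A\Psi)\le1$ is preserved. The determinant of $A$ grows by a factor of at least $2(1+2\tau)^{-(d+1)}>3/2$.

On the other hand, $\operatorname{tr}(A\Psi)\le1$ forces $\|A\|_{\rm op}\le1/\lambda_{\min}(\Psi)\le CK_0$. There are therefore at most $Cd\log(2dK_0)$ rounds. Throughout them, the eigenvalues of $A$ stay between $(2dK_0)^{-C}$ and $CK_0$. Each feasible set contains a ball of radius $(\eta/2dK_0)^C$ about the truth. By (F6), every round takes polynomial time.

*Step 5: conclusion.* At termination, all but a fraction $2\delta$ of the batch satisfies both $\hat H_T\succeq\tau I$ and $\mathcal E(T)\le P_n\mathcal E/\delta\prec\eta$. For these observations $H_T\succeq(\tau/2)I$, that is,

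$$\Psi_{\bar T}^{-1}\preceq(2/\tau)\{(A^{-1})_{\bar T}\}^{-1}.$$

The $T$-block of $\Psi_{\bar T}^{-1}$ is $\Omega_T^{-1}$. Hence $\Delta(T)^2\le(2/\tau)^2\mathcal E(T)\le\omega^2$. By uniform convergence and (A.1),

$$P\{\Delta(S(X))>\omega\}\le2\delta+\eta+Cd\rho\le\omega .$$

Feasibility puts the fitted means and variances within $C\eta$ of the truth. It also puts each fitted correlation within $C\eta$ of $I_{jk}$. A bivariate orthant probability is Lipschitz in its two marginal probabilities. Its derivative in the correlation $r$ is at most $1/(2\pi\sqrt{1-r^2})$. The fitted and true values of $\pi_{jk}$ therefore differ by at most $C\sqrt\eta\le\omega$. After rescaling to true unit variances, Lemma A.4 applies and gives the result. □
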